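# Markovian Couplings and Asymptotic Regularity of Composite Iterative Schemes for Accretive Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study schemes built, with prescribed parameters, from convex combinations and resolvents of an accretive operator having a zero. We show that the worst-case distance between two iterates, over all Banach spaces, is given exactly by an optimal Markovian coupling problem. We apply this to $x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}x_n$. Suppose that $\limsup\beta_n<1$, or that $\{r_n\}$ stays in a compact subset of $(0,\infty)$. Then $\|x_n-J_1x_n\|\to0$ for every such operator in every Banach space if and only if $(1+\beta_nr_n)^2=o\big(\sum_{k\le n}(1-\beta_k)r_k^2\big)$. Without a restriction on the parameters this criterion is false. Under the same restriction, a uniform version of the criterion is necessary and sufficient for the viscosity scheme of Jung (2010) to have this property for all anchor weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

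## 1. Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. An operator $A\subset E\times E$ is *accretive* if
$$\|x-x'\|\le\|x-x'+h(y-y')\|\quad\text{for all }y\in Ax,\ y'\in Ax',\ h>0,$$
and *$m$-accretive* if in addition $R(I+rA)=E$ for all $r>0$. We call $(E,C,A)$ *admissible* if $A$ is accretive, $A^{-1}0\ne\emptyset$, and $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$. The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive self-mappings of $C$ with fixed point set $A^{-1}0$. A sequence $\{x_n\}\subset C$ is called *asymptotically regular* if $\|x_n-J_1x_n\|\to0$. We always take $r_n>0$ and $\alpha_n,\beta_n\in[0,1]$.

In 1978, Brézis and Lions [1] proved that the proximal point scheme
$$x_{n+1}=J_{r_n}x_n\tag{1.1}$$
is asymptotically regular and weakly convergent in Hilbert space when $\sum r_n^2=\infty$. Nevanlinna and Reich [2] treated uniformly convex spaces. For constant $r_n$, asymptotic regularity holds in every Banach space by a theorem of Reich and Shafrir [3], which Nicolae [4] made quantitative.

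The averaged scheme
$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}x_n\tag{1.2}$$
has also been studied extensively in Hilbert space; see [5] and [6, Section 5]. For constant $r_n$ it is a Krasnosel'skiĭ–Mann iteration, whose asymptotic regularity in general Banach spaces was analyzed by Ishikawa [7], Baillon and Bruck [8], and Cominetti, Soto and Vaisman [9]. In 2018, Bravo and Cominetti [10] expressed the exact worst case of that iteration through optimal transport; see also [11]. These results concern a single nonexpansive mapping.

In 2010, Jung [12] studied, for a contraction $f:C\to C$, the composite viscosity scheme
$$y_n=\beta_nx_n+(1-\beta_n)J_{r_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\tag{1.3}$$
under the conditions

(C1) $\alpha_n\to0$;

(C2) $\sum\alpha_n=\infty$;

(B) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(R) $\inf r_n>0$ and $r_{n+1}-r_n\to0$.

His argument has two parts. The first derives asymptotic regularity from a lemma of Suzuki [13] and works in every Banach space. The second derives strong convergence in certain smooth reflexive spaces.

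Slow variation of $\{r_n\}$ was later removed by Wang and Cui [14] for a constant anchor in Hilbert space. Aoyama and Toyoda [15] did the same for $\beta_n=0$ in uniformly convex spaces with uniformly Gâteaux differentiable norm. In general Banach spaces, the recent estimates of Firmino and Leuştean [16] for $\beta_n=0$ still restrict the variation of the parameters.

Jung asked under which conditions on $\{r_n\}$ the assumptions (C1) and (C2) suffice. We consider the part of this problem that does not depend on the geometry of the space.

*Question.* For which $\{\beta_n\}$ and $\{r_n\}$ is (1.2) asymptotically regular in every Banach space? For which of them do (C1) and (C2) guarantee the same for (1.3)?

Put $\lambda_n=1-\beta_n$, $r_*=\inf r_n$, and
$$\sigma(m,n)=\Big(\sum_{k=m}^n\lambda_kr_k^2\Big)^{1/2},\qquad\Theta(m,n)=\frac{1+\beta_nr_n}{\sigma(m,n)}\in(0,\infty].$$
We use the following conditions:

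(K) $\liminf_{n\to\infty}(\lambda_n+r_*/r_n)>0$;

(F) $\lim_{n\to\infty}\Theta(0,n)=0$;

(UF) $\lim_{L\to\infty}\limsup_{n\to\infty}\Theta(n-L,n)=0$.

Condition (K) holds for every $\{r_n\}$ if $\limsup\beta_n<1$, and for every $\{\beta_n\}$ if $0<\inf r_n\le\sup r_n<\infty$. Under (B), condition (F) is Feller's negligibility condition $\max_{k\le n}r_k^2=o(\sum_{k\le n}r_k^2)$ from the central limit theorem.

In this paper, we first identify the exact worst case of every scheme made of resolvents and convex combinations with prescribed parameters (Theorem 1). We then obtain an explicit estimate for (1.2) with arbitrary parameters (Theorem 2). Assuming (K), we prove that the answers to the two parts of the Question are exactly (F) and (UF) (Theorems 3 and 4).

In particular, averaging can destroy asymptotic regularity: the steps $r_n=2^n$ always give it with $\beta_n=0$, but not with $\beta_n=1/2$. Finally, we show that (K) cannot be omitted from Theorem 3, even for bounded steps (Theorem 5). Neither of these two failures occurs for linear $m$-accretive operators. Our necessity statements concern asymptotic regularity over all Banach spaces, not strong convergence in a particular space.

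Several ingredients come from earlier work. Two-index comparisons of resolvent iterates go back to Crandall and Liggett [17] and Kobayashi [18]. The use of two random walkers, and of transport potentials as coordinates in $\ell_\infty$, is due to [9, 10] for explicit iterations. Fixed points of the Kantorovich construction and their relation to couplings are familiar from probabilistic bisimulation [19]. Lemma 3 follows Esseen's Fourier method [20].

## 2. Preliminaries and Lemmas

A *resolvent scheme* is a finite or infinite list of pairs $(\rho_i,\nu_i)$, $i\ge1$, where $\rho_i>0$ and $\nu_i$ is a probability on $\{0,\dots,i-1\}$. Its orbit from $z_0\in C$ is defined by
$$z_i=J_{\rho_i}z(\nu_i),\qquad\text{where }z(\mu)=\sum_j\mu(j)z_j.\tag{2.1}$$
This covers (1.1), (1.2), and (1.3) with $f\equiv x_0$. In these schemes $x_n$ is a convex combination of $x_0$ and the points $J_{r_k}x_k$, $k<n$, with coefficients depending only on the parameters. Further points such as $J_1x_n$ may be added to the list.

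The *walker* of the scheme is the following Markov chain. It stays at a site $i\ge1$ for an exponential time of mean $\rho_i$ and then jumps according to $\nu_i$. The state $0$ is absorbing. Let $Q$ be its generator. Since the walker only moves downward, we may work on any finite set $V=\{0,\dots,N\}$ that supports the initial laws.

A *Markovian coupling* is a Markov chain $(X,Y)$ on $V\times V$ whose generator $G$ satisfies
$$G(\varphi\otimes1)=Q\varphi\otimes1,\qquad G(1\otimes\varphi)=1\otimes Q\varphi\qquad(\varphi\in\mathbb R^V).$$
Thus, from every starting pair, each coordinate has the law of the walker. Let $T$ be the first time at which $X=Y$ or $\min\{X,Y\}=0$. It is almost surely finite. The coupling *fails* if $X_T\ne Y_T$. Define
$$\Phi(\mu,\mu')=\inf\mathbb P(X_T\ne Y_T),\tag{2.2}$$
where the infimum is over all Markovian couplings and all initial laws with marginals $\mu,\mu'$.

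For $0<h\le\min_{1\le i\le N}\rho_i$, put $P_h=I+hQ$, so that
$$P_h(i,\cdot)=(1-h/\rho_i)\delta_i+(h/\rho_i)\nu_i\qquad(i\ge1).$$
An *$h$-coupling* is a transition kernel $\Gamma$ on $V\times V$ such that $\Gamma((i,j),\cdot)$ has marginals $P_h(i,\cdot)$ and $P_h(j,\cdot)$. Then $(\Gamma-I)/h$ generates a Markovian coupling with the same failure probabilities. Conversely, $I+hG$ is an $h$-coupling for small $h$. We may therefore use continuous or discrete time.

For a pseudometric $d$ on $V$, let $W_d(\mu,\mu')$ be the least expectation of $d$ under a joint law with marginals $\mu,\mu'$. The first lemma is classical [21, 22].

**Lemma 1.** (i) *$W_d(\mu,\mu')$ is the maximum of $\sum_i(\mu(i)-\mu'(i))\varphi(i)$ over all $\varphi$ with $|\varphi(i)-\varphi(j)|\le d(i,j)$. In particular, $W_d$ is a pseudometric.*

(ii) *A nonexpansive mapping from a subset of $\ell_\infty^M$ into $\ell_\infty^M$ has a nonexpansive extension to $\ell_\infty^M$.*

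The next lemma is what Steps 1, 5 and 6 of the proofs of [12, Theorems 1 and 2] establish. It uses the following hypotheses.

(H1) $E$ is reflexive with uniformly Gâteaux differentiable norm, and its weakly compact convex sets have the fixed point property for nonexpansive mappings.

(H2) $E$ is reflexive and strictly convex with uniformly Gâteaux differentiable norm.

(H3) $E$ is reflexive and has a weakly sequentially continuous duality mapping for some gauge.

**Lemma 2.** *For admissible $(E,C,A)$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{f(x_n)\}$ in (1.3) are bounded. Suppose that one of (H1)–(H3) holds, that (C1) and (C2) hold, and that $\{x_n\}$ is asymptotically regular. Then $\{x_n\}$ converges strongly to the unique $\bar q\in A^{-1}0$ such that*
$$\langle\bar q-f(\bar q),J(\bar q-p)\rangle\le0\qquad(p\in A^{-1}0),\tag{2.3}$$
*where $J$ is the normalized duality mapping.*

Fix $h>0$. For $r\ge2h$, we write $\gamma\sim\mathcal G(r)$ if $\gamma$ is integer valued and $\mathbb P(\gamma>j)=(1-h/r)^j$ for $j\ge0$. We write $\xi\sim\mathcal L(\beta,r)$ if $\xi$ equals $0$ with probability $\beta$ and otherwise has law $\mathcal G(r)$. The quantity
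$$v=h^2\operatorname{Var}\xi=(1-\beta)r\big((1+\beta)r-h\big)$$
satisfies
$$\tfrac12(1-\beta)r^2\le v\le\min\{r^2,\,2(1-\beta)r^2\}.\tag{2.4}$$

**Lemma 3.** *Let $\gamma\sim\mathcal G(r)$ and finitely many $\xi_j,\xi_j'\sim\mathcal L(\beta_j,r_j)$ be independent. Put $W=\sum_j(\xi_j-\xi_j')$. If $s=(\sum_jv_j)^{1/2}>0$ and $b\ge\max_j\beta_jr_j$, then*
$$\mathbb E\operatorname{sgn}(\gamma+W)\le\frac{3}{2s}\Big(r+\frac b2\Big).$$

*Proof.* Put $t=h/r\le1/2$. Since $W$ is symmetric,
$$\mathbb E\operatorname{sgn}(\gamma+W)=\mathbb P(\gamma>|W|)+\tfrac12\mathbb P(\gamma=|W|)\le\tfrac32\,\mathbb E(1-t)^{|W|}.$$
With $w=2(1-\cos\theta)/h^2$, summing a geometric series gives
$$|\mathbb Ee^{i\theta\xi_j}|^2=\frac{1+\beta_jr_j(\beta_jr_j-h)w}{1+r_j(r_j-h)w}.$$
The numerator lies in $[0,1+b^2w]$, and the denominator exceeds it by $v_jw$. Hence
$$\mathbb Ee^{i\theta W}\le\prod_j\Big(1+\frac{v_jw}{1+b^2w}\Big)^{-1}\le\frac{1+b^2w}{1+(b^2+s^2)w}\le\frac{b}{2s}+\frac1{1+s^2w}.$$
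The numbers $(1-t)^{|k|}$ are the Fourier coefficients of the Poisson kernel, which is a probability density on $[-\pi,\pi]$ bounded by $1/(\pi t)$. Moreover,
$$\int_{-\pi}^{\pi}\frac{d\theta}{1+s^2w}=\frac{2\pi}{\sqrt{1+4s^2/h^2}}\le\frac{\pi h}s.$$
Thus $\mathbb E(1-t)^{|W|}\le b/(2s)+r/s$. □

## 3. Main Results

We begin with the exact worst case.

**Theorem 1.** *Let a resolvent scheme be given.*

(i) *For every admissible $(E,C,A)$, all $z_0\in C$ and $p\in A^{-1}0$, and all finitely supported probabilities $\mu,\mu'$,*
$$\|z(\mu)-z(\mu')\|\le2\,\Phi(\mu,\mu')\,\|z_0-p\|.\tag{3.1}$$

(ii) *There are an $m$-accretive operator $A$ in $\ell_\infty$ with $0\in A0$ and a unit vector $z_0$ for which (3.1), with $p=0$, is an equality for all $\mu,\mu'$ simultaneously.*

*Proof.* *Step 1. We prove (i).* The vector $a_i=(z(\nu_i)-z_i)/\rho_i$ belongs to $Az_i$, and $z(P_h(i,\cdot))=z_i+ha_i$. For any $h$-coupling $\Gamma$ and $i,j\ge1$, accretivity gives
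$$\|z_i-z_j\|\le\|z_i-z_j+h(a_i-a_j)\|\le\sum_{k,l}\Gamma((i,j),(k,l))\,\|z_k-z_l\|.$$
So $\|z_X-z_Y\|$, stopped at $T$, is a bounded submartingale. By induction, $\|z_i-p\|\le\|z_0-p\|$ for all $i$. Therefore
$$\|z(\mu)-z(\mu')\|\le\mathbb E\|z_{X_0}-z_{Y_0}\|\le2\|z_0-p\|\,\mathbb P(X_T\ne Y_T),$$
and (3.1) follows.

*Step 2. We construct a pseudometric.* Fix $N\ge1$. A finite scheme may be prolonged arbitrarily, so that $V=\{0,\dots,N\}$ is defined. Choose $h>0$ with $4h\sum_{i=1}^N\rho_i^{-1}\le1/N$. For a pseudometric $d\le1$ on $V$, put
$$\Psi d(i,j)=W_d(P_h(i,\cdot),P_h(j,\cdot)),\qquad\Psi d(0,j)=\Psi d(j,0)=1\qquad(i,j\ge1),$$
and $\Psi d(0,0)=0$. Then $\Psi d$ is again a pseudometric bounded by $1$, and $\Psi$ is monotone and continuous. Its iterates starting from the discrete metric decrease to a pseudometric $d=\Psi d$.

For $i,j\ge1$, let $\Gamma((i,j),\cdot)$ be an optimal joint law in the definition of $\Psi d(i,j)$. Use product laws for the remaining pairs. Under this $h$-coupling, $d(X,Y)$ stopped at $T$ is a martingale whose terminal value is the indicator of failure. Starting from an optimal joint law of $\mu,\mu'$, we obtain
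$$W_d(\mu,\mu')\ge\Phi(\mu,\mu').\tag{3.2}$$

*Step 3. We construct a nearly extremal operator in finite dimension.* Let $\varphi_1,\dots,\varphi_M$ be the vertices of the polytope
$$\{\varphi\in[-1,1]^V:|\varphi(i)-\varphi(j)|\le2d(i,j)\text{ for all }i,j\},$$
and put $w_i=(\varphi_1(i),\dots,\varphi_M(i))\in\ell_\infty^M$. Every function satisfying these Lipschitz constraints has a translate in the polytope, and the constant function $1$ is a vertex. By Lemma 1(i),
$$\|w(\mu)-w(\mu')\|=2W_d(\mu,\mu'),\qquad\|w(\mu)\|=1.\tag{3.3}$$
Since $d=\Psi d$, the assignments
$$S0=0,\qquad S\,w(P_h(i,\cdot))=w_i\qquad(1\le i\le N)$$
preserve distances. They define a nonexpansive mapping, which we extend to $\ell_\infty^M$ by Lemma 1(ii). The operator $B_N=(I-S)/h$ is $m$-accretive and $B_N0=0$.

Now put $a_i=(w(\nu_i)-w_i)/\rho_i$. Then $\|a_i\|\le2/\rho_i$ and $B_N(w_i+ha_i)=a_i$, so
$$(I+\rho_iB_N)^{-1}(w(\nu_i)+ha_i)=w_i+ha_i.$$
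The orbit (2.1) of $B_N$ from $z_0=w_0$ therefore satisfies
$$\|z_i-w_i\|\le\max_{j<i}\|z_j-w_j\|+4h/\rho_i.$$
Hence $\|z_i-w_i\|\le1/N$ on $V$. By (3.2) and (3.3), for $\mu,\mu'$ supported in $V$,
$$\|z(\mu)-z(\mu')\|\ge2\Phi(\mu,\mu')-2/N.\tag{3.4}$$

*Step 4. We prove (ii).* The $\ell_\infty$-sum over $N$ of the spaces in Step 3 is isometric to $\ell_\infty$. Let $A$ consist of the pairs $(x,y)$ in this sum with $y^{(N)}=B_Nx^{(N)}$ for every $N$. It is accretive. The resolvents of the $B_N$ fix $0$, so they preserve boundedness when applied componentwise. Thus $A$ is $m$-accretive. Take for $z_0$ the vector whose components are the starting points of Step 3. Letting $N\to\infty$ in (3.4) gives equality in (3.1). □

*Remark 1.* (1) For (1.3) with $f\equiv x_0$ and arbitrary parameters, Theorem 1 shows that asymptotic regularity for all admissible data is equivalent to convergence to zero of the corresponding failure probabilities. It then holds at a uniform rate.

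(2) The constant in (3.1) cannot be lowered even over the family of finite-dimensional spaces $\ell_q^M$, $2\le q<\infty$. Indeed, $M^{-1/q}S$ is nonexpansive in $\ell_q^M$, and the orbit of $(I-M^{-1/q}S)/h$ tends to that of $B_N$ as $q\to\infty$.

Next we estimate the failure probability for (1.2). We use the convention $1/0=\infty$.

**Theorem 2.** *Let $(E,C,A)$ be admissible, $p\in A^{-1}0$, $x_m\in C$ and $\rho>0$. Suppose that (1.2) holds for the indices $m,\dots,n$ and that $\sigma(m,n)>0$. Put*
$$h=\tfrac12\min\{\rho,r_m,\dots,r_n\},\qquad b=\max_{m\le k\le n}\beta_kr_k,\qquad\kappa=\max_{m\le k\le n}\min\Big\{\frac1{\lambda_k},\frac{r_k}h\Big\}.$$
*Then*
$$\|x_{n+1}-J_\rho x_{n+1}\|\le2\|x_m-p\|\,\frac{5\rho+18\kappa b}{\sigma(m,n)}.\tag{3.5}$$

*Proof.* Within this proof write $r_{n+1}=\rho$. Let the absorbing state $\partial$ represent $x_m$, and let the site $k\in\{m,\dots,n+1\}$ represent $J_{r_k}x_k$. Both the point $x_k$ and the jump law from site $k$ are described by $\mu_k$, where
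$$\mu_m=\delta_\partial,\qquad\mu_{k+1}=\beta_k\mu_k+\lambda_k\delta_k.$$
Thus a descending walker skips site $k$ with probability $\beta_k$ and otherwise stops there.

*Step 1. We choose a coupling.* Start $X$ at $n+1$ and $Y$ with law $\mu_{n+1}$. Let them move independently according to $P_h$, with one exception. If they leave sites $i>j$ at the same moment and the upper walker lands below $j$, send it to the same state as the lower walker. Conditionally on landing below $j$, its new state has law $\mu_j$, so this is an $h$-coupling.

Until the walkers meet, their sojourn times at the sites $k=n,\dots,m$ can be represented by independent variables $\xi_k,\xi_k'\sim\mathcal L(\beta_k,r_k)$. Let $\Delta_{n+1}\sim\mathcal G(\rho)$ be the independent initial sojourn of $X$, and put
$$\Delta_k=\Delta_{k+1}+\xi_k-\xi_k'.$$
This is the delay of $X$ relative to $Y$ in passing below site $k$.

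Suppose that the walkers have not met at an index above $k$ and that $\Delta_{k+1}=\delta>0$. The case $\delta<0$ is symmetric. With $t_k=h/r_k$, there are four possibilities.

- (a) $\xi_k'>\delta$ and $\xi_k>0$. The walkers meet at site $k$. This has probability $\lambda_k^2(1-t_k)^\delta$. By lack of memory, the conditional law of $\Delta_k$ is symmetric.
- (b) $\xi_k'=\delta$ and $\xi_k=0$. Then $\Delta_k=0$, and the walkers meet by the exceptional rule. This has probability $\beta_k\lambda_kt_k(1-t_k)^{\delta-1}$.
- (c) $\xi_k'>\delta$ and $\xi_k=0$. One walker overtakes the other. This has probability $\beta_k\lambda_k(1-t_k)^\delta$, and conditionally $-\Delta_k\sim\mathcal G(r_k)$.
- (d) In all other cases $\Delta_k>0$.

Let $\mathcal N_k$ be the event that neither (a) nor (b) occurs at any index $\ge k$, with $\mathcal N_{n+1}$ the sure event. Put $u=u(m,n)=\mathbb P(\mathcal N_m)$. By Theorem 1,
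$$\|x_{n+1}-J_\rho x_{n+1}\|\le2u\,\|x_m-p\|.\tag{3.6}$$

Let $\mathsf m_k=\mathbb P(\mathcal N_{k+1}\setminus\mathcal N_k)$, and let $\mathsf c_k$ be the probability that $\mathcal N_{k+1}$ holds and (c) occurs at $k$. Since $t_k\le1/2$, we have $\lambda_k(1-t_k)+\beta_kt_k\ge\max\{\lambda_k(1-t_k),t_k\}$. Consequently,
$$\mathsf c_k=\frac{\beta_k(1-t_k)}{\lambda_k(1-t_k)+\beta_kt_k}\,\mathsf m_k\le\kappa\beta_k\mathsf m_k,\qquad\sum_k\mathsf m_k\le1.\tag{3.7}$$

*Step 2. We prove a reflection identity.* Fix $l\in\{m,\dots,n\}$. For $l\le k\le n+1$, put
$$H_k(\delta)=\mathbb E\operatorname{sgn}\Big(\delta+\sum_{j=l}^{k-1}(\xi_j-\xi_j')\Big),\qquad e_{l,k}=\mathbb EH_k(\gamma_k),\quad\gamma_k\sim\mathcal G(r_k).$$
The function $H_k$ is odd, and $H_{k+1}(\delta)=\mathbb EH_k(\delta+\xi_k-\xi_k')$. For $\delta>0$, cases (a) and (b) contribute zero to the last expectation. Case (c) contributes $-e_{l,k}$ times its probability, and this contribution changes sign when $\Delta_k$ is replaced by $|\Delta_k|$. Hence
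$$\mathbb E[H_k(|\Delta_k|);\mathcal N_k]=\mathbb E[H_{k+1}(|\Delta_{k+1}|);\mathcal N_{k+1}]+2\mathsf c_ke_{l,k}.$$
Since $H_l=\operatorname{sgn}$ and $\Delta_l\ne0$ on $\mathcal N_l$, summation gives
$$u\le\mathbb P(\mathcal N_l)=e_{l,n+1}+2\sum_{k=l}^n\mathsf c_ke_{l,k}.\tag{3.8}$$

*Step 3. We average over $l$.* Put $v_j=h^2\operatorname{Var}\xi_j$, $s_{l,k}^2=\sum_{j=l}^{k-1}v_j$ and $s=s_{m,n+1}$. If $l<k$ and $v_l>0$, then $v_l/s_{l,k}\le2(s_{l,k}-s_{l+1,k})$. Lemma 3 therefore yields
$$\sum_{l=m}^{k-1}v_le_{l,k}\le3\Big(r_k+\frac b2\Big)s.$$
Also $v_ke_{k,k}=v_k\le r_ks$ for $k\le n$, by (2.4). Multiply (3.8) by $v_l/s$ and sum over $l$. Using (3.7) and $\kappa\ge1$, we get
$$us\le3\rho+\frac{3b}2+2\sum_{k=m}^n\mathsf c_k\Big(4r_k+\frac{3b}2\Big)\le3\rho+\frac{25}2\kappa b.$$
Since $s\ge\sigma(m,n)/\sqrt2$, it follows that
$$u(m,n)\le\frac{5\rho+18\kappa b}{\sigma(m,n)}.\tag{3.9}$$
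Together with (3.6), this proves (3.5). □

From now on $\rho=1$. If (K) holds, choose $c\in(0,1/2]$ and $n_0$ such that $\lambda_k+r_*/r_k\ge2c$ for $k\ge n_0$, and put $K=2\max\{1,r_*\}/c$. For such $k$, either $\lambda_k\ge c$ or $r_k\le r_*/c$. Since $h\ge\min\{1,r_*\}/2$, we obtain
$$\kappa\le K\ \text{ if }m\ge n_0,\qquad\qquad\lambda_k\ge1/K\ \text{ if }k\ge n_0\text{ and }r_k>K.\tag{3.10}$$

For lower bounds we compare with the operator of multiplication by $i\omega$ on the Euclidean plane $\mathbb C$, where $\omega>0$. For this operator, (1.3) with $f\equiv x_0=1$ reads
$$\zeta_0=1,\qquad\zeta_{k+1}=\alpha_k+(1-\alpha_k)\phi_k\zeta_k,\qquad\phi_k=\frac{1+i\beta_kr_k\omega}{1+ir_k\omega}.$$
We have $|\zeta_k|\le1$ and
$$1-2\lambda_kr_k^2\omega^2\le|\phi_k|^2\le1,\qquad|1-\phi_k|\le\lambda_kr_k\omega.\tag{3.11}$$

**Lemma 4.** *Assume (K), and let $\{\alpha_n\}$ be given. There are an $m$-accretive operator $A$ in $\ell_\infty$ with $0\in A0$ and a unit vector $x_0$ such that (1.3) with $f\equiv x_0$ has the following property. Let $n\ge n_0$, $m\le n$, $\tau=\max\{\sigma(m,n),1+\beta_nr_n\}$ and $\omega=1/(2\tau)$. If $\alpha_n=0$ and $|\zeta_{n+1}|\ge1/2$, then*
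$$\|x_{n+1}-J_1x_{n+1}\|\ge\frac{\min\{1,\Theta(m,n)\}}{16K^2}.\tag{3.12}$$

*Proof.* Apply Theorem 1(ii) to the resolvent scheme that lists all the points $J_{r_k}x_k$ and $J_1x_k$. Distances between its iterates are then at least the corresponding distances in the planar example, for every $\omega$. Note that $\min\{1,\Theta(m,n)\}=(1+\beta_nr_n)/\tau$.

If $\beta_nr_n\le K$, then
$$\|x_{n+1}-J_1x_{n+1}\|\ge\frac{|\zeta_{n+1}|\,\omega}{\sqrt{1+\omega^2}}\ge\frac1{8\tau}\ge\frac{1+\beta_nr_n}{16K\tau}.$$

Suppose that $\beta_nr_n>K$. Then $\lambda_n\ge1/K$ and $\tau\ge r_n/\sqrt K$. Since $|\zeta_n|\ge|\zeta_{n+1}|$,
$$\|x_n-J_{r_n}x_n\|\ge\frac{|\zeta_n|\,r_n\omega}{\sqrt{1+r_n^2\omega^2}}\ge\frac{r_n}{4K\tau}.$$
The only joint law with marginals $\delta_i$ and $\mu$ is their product. Hence $\mu\mapsto\Phi(\delta_i,\mu)$ is an infimum of linear functions, and so it is concave. For $z=J_1x_{n+1}$, equality in (3.1) therefore gives
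$$\begin{aligned}\|z-x_{n+1}\|&\ge\beta_n\|z-x_n\|+\lambda_n\|z-J_{r_n}x_n\|\\&\ge\min\{\beta_n,\lambda_n\}\,\|x_n-J_{r_n}x_n\|\ge\frac{\beta_nr_n}{4K^2\tau}.\end{aligned}$$
Since $\beta_nr_n>1$, this implies (3.12). □

We can now answer the Question under (K).

**Theorem 3.** *Assume (K). The scheme (1.2) is asymptotically regular for every admissible $(E,C,A)$ and every $x_0\in C$ if and only if (F) holds. Moreover, for some $m$-accretive operator in $\ell_\infty$ with $0\in A0$ and some unit vector $x_0$,*
$$\|x_{n+1}-J_1x_{n+1}\|\ge\frac{\min\{1,\Theta(0,n)\}}{16K^2}\qquad(n\ge n_0).\tag{3.13}$$

*Proof.* If (F) holds, then $\sigma(0,n)$ increases to infinity and $\max_{k\le n}\beta_kr_k=o(\sigma(0,n))$. Also $\sigma(n_0,n)/\sigma(0,n)\to1$. Theorem 2 with $m=n_0$, together with (3.10), gives asymptotic regularity.

For the lower bound, apply Lemma 4 with $\alpha_k\equiv0$ and $m=0$. Its hypothesis holds because (3.11) gives $|\zeta_{n+1}|^2\ge1-2\omega^2\sigma(0,n)^2\ge1/2$. This proves (3.13), and hence the necessity of (F). □

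**Theorem 4.** *Assume (K). The following statements are equivalent.*

(i) *The scheme (1.3) is asymptotically regular for every admissible $(E,C,A)$, every contraction $f$ on $C$, every $x_0\in C$, and every $\{\alpha_n\}$ satisfying (C1) and (C2).*

(ii) *Condition (UF) holds.*

*Proof.* Assume (UF), and fix $\eta\in(0,1/K)$.

*Step 1. We find $L'$ such that, for each large $n$, some $m\in[n-L',n]$ satisfies $u(m,n)\le23K\eta$.* Choose $L\ge1$ and $n_1\ge\max\{n_0,L\}$ with
$$1+\beta_kr_k\le\eta^2\sigma(k-L,k)\qquad(k\ge n_1).\tag{3.14}$$
Put $c'=K^{-2}e^{-2/\eta^2}$, choose an integer $D\ge1/(c'\eta)$, and let $L'=(D+1)L$. For $n\ge n_1+L'$, consider the blocks
$$I_j=\{k:n-(j+1)L\le k<n-jL\},\qquad1\le j\le D.$$
Call an index $k$ in these blocks *dominant* if $\beta_kr_k>\eta\,\sigma(k,n)$.

Suppose that some $I_j$ contains no dominant index, and put $m=\min I_j$. Then $\beta_kr_k\le\eta\sigma(m,n)$ for $k\in I_j$. By (3.14), the same holds for $n-jL\le k\le n$, and also $1\le\eta\sigma(m,n)$. Thus (3.9) gives $u(m,n)\le(5+18K)\eta\le23K\eta$.

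Otherwise there are at least $D$ dominant indices. Put $m=n-L'$ and use the notation of the proof of Theorem 2. For a dominant $k$, (3.14) gives $\sigma(k,n)\ge\eta^{-2}$. Hence $r_k>1/\eta>K$ and $\lambda_k\ge1/K$. By (2.4),
$$h^2\,\mathbb E\Delta_{k+1}^2\le2+4\sigma(k,n)^2\le6r_k^2/\eta^2,$$
so $\mathbb P(t_k|\Delta_{k+1}|>\eta^{-2})\le6\eta^2$. Outside this event, case (a) has conditional probability at least $c'$, because $1-t_k\ge e^{-2t_k}$. Therefore $\mathsf m_k\ge c'(u-6\eta^2)$. Summing over $D$ dominant indices, we obtain
$$u\le6\eta^2+\frac1{c'D}\le7\eta.$$

*Step 2. We prove (i).* Fix $p\in A^{-1}0$. By Lemma 2, there is $M$ with $\|x_k-p\|\le M$ and $\|f(x_k)-y_k\|\le M$ for all $k$. With $m$ as in Step 1, let $w_k$, $k\ge m$, be generated by (1.2) from $w_m=x_m$. Nonexpansiveness gives
$$\|x_{k+1}-w_{k+1}\|\le\|x_k-w_k\|+M\alpha_k.$$
By (3.6),
$$\|x_{n+1}-J_1x_{n+1}\|\le46MK\eta+2M\sum_{k=n-L'}^n\alpha_k.$$
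Let $n\to\infty$ and then $\eta\to0$.

*Step 3. We show that (i) fails when (UF) fails.* Since $\Theta(n-L,n)$ is nonincreasing in $L$, there are $\varepsilon>0$ and successive disjoint intervals $[m_j,n_j]$ with
$$n_j-m_j=j^4,\qquad\Theta(m_j,n_j)\ge\varepsilon.$$
Put $\tau_j=\max\{\sigma(m_j,n_j),1+\beta_{n_j}r_{n_j}\}$. Divide $[m_j,n_j)$ into $j^3$ intervals of $j$ consecutive indices. One of them, say $U_j$, satisfies $\sum_{k\in U_j}\lambda_kr_k^2\le\tau_j^2/j^3$. By the Cauchy–Schwarz inequality, $\sum_{k\in U_j}\lambda_kr_k\le\tau_j/j$.

Set $\alpha_k=j^{-1/2}$ for $k\in U_j$, and $\alpha_k=0$ outside these intervals. Then (C1) and (C2) hold. For $\omega=1/(2\tau_j)$, (3.11) gives
$$|\zeta_{k+1}-1|\le(1-\alpha_k)|\zeta_k-1|+\lambda_kr_k\omega.$$
After the last step of $U_j$, the planar iterate is therefore within $2e^{-\sqrt j}+1/(2j)$ of $1$. The remaining steps up to index $n_j$ have $\alpha_k=0$, and by (3.11) they multiply its modulus by at least $1/\sqrt2$. Hence $|\zeta_{n_j+1}|\ge1/2$ for large $j$. For the operator of Lemma 4 and the constant mapping $f\equiv x_0$, we conclude that
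$$\limsup_{n\to\infty}\|x_n-J_1x_n\|\ge\frac{\min\{1,\varepsilon\}}{16K^2}>0.\qquad\square$$

**Corollary 1.** *Let $(E,C,A)$ be admissible, and assume (K).*

(i) *If (C1), (C2), (UF) and one of (H1)–(H3) hold, then (1.3) converges strongly to the solution of (2.3).*

(ii) *If (F) holds and $E$ is reflexive with Opial's property, then (1.2) converges weakly to a zero of $A$.*

*Proof.* Part (i) follows from Theorem 4 and Lemma 2. In (ii), the sequence is asymptotically regular by Theorem 3, and $\|x_n-p\|$ is nonincreasing for each zero $p$. By Opial's argument [23], every weak cluster point is a fixed point of $J_1$, and there is only one such cluster point. □

*Remark 2.* (1) Conditions (B) and (R) imply (K) and (UF), because $r_{n-j}/r_n\to1$ for each $j$. Thus Corollary 1(i) contains Theorems 1 and 2 of [12]. If only $\limsup\beta_n<1$ is assumed, then (UF) holds for every sequence in a compact subset of $(0,\infty)$, for $r_n=e^{\sqrt n}$, and for steps alternating between $1$ and $1/(n+1)$.

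(2) Suppose that (K) and (F) hold and that $\{\beta_nr_n\}$ is bounded or nondecreasing. Then (3.5) and (3.13) show that the worst-case residual of (1.2) has exact order $\Theta(0,n)$.

(3) Under (B), condition (F) fails for $r_n=a^n$ with any $a>1$. This obstruction is nonlinear. If $A$ is linear and $m$-accretive, then $\|(I-J_1)J_rx\|\le2\|x\|/r$. The residuals $R_n=\|x_n-J_1x_n\|$ of (1.2) then satisfy $R_{n+1}\le\beta_nR_n+2\|x_0\|/r_n$, and so they tend to zero.

Finally, we show that (K) cannot be omitted from Theorem 3. In the example, the walkers have a small probability of meeting under every Markovian coupling.

**Theorem 5.** *There are $r_n\in(0,1]$ and $\beta_n\in[0,1)$ satisfying (F) with the following properties. The scheme (1.2) is asymptotically regular for every linear $m$-accretive operator in every Banach space. For some $m$-accretive operator in $\ell_\infty$ with $0\in A0$ and some unit vector $x_0$, however, $\limsup\|x_n-J_1x_n\|\ge1$.*

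*Proof.* *Step 1. We choose the parameters.* For $l\ge1$ put $g_l=1/(l+20)$, so that $\sum g_l=\infty$ and $2\sum g_l^2\le1/10$. For $k\ge1$, choose $l_k\ge k$ and define $\varepsilon_k$ so that
$$\prod_{l=k}^{l_k}(1-g_l)\le\frac{2^{-k}}{10},\qquad\varepsilon_k=\frac{2^{-k}}{220\,l_k}.$$
Then choose integers $M_l$ so large that
$$\sum_{l\ge k}\frac1{M_l}\le\frac{2^{-k}\varepsilon_k^2}{80}\qquad(k\ge1).\tag{3.15}$$
For $l=1,2,\dots$ in turn, perform $M_l$ steps with $\beta=0$ and $r=1/M_l$, which we call *run $l$*. Follow them by one step with $\beta=1-g_l$ and $r=1$, which we call *gate $l$*. Since $r_n\le1$ and $\sum g_l=\infty$, condition (F) holds.

For a linear operator, the resolvents are commuting linear operators of norm at most one. The residual is therefore no larger than that of the scheme consisting of the gates alone, which tends to zero by Theorem 3.

By Theorem 1(ii), it remains to prove the following for every $N$. If $X$ starts at gate $N$ and $Y$ starts at the top site of run $N$, then every Markovian coupling fails with probability at least $1/2$.

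We work in continuous time. A walker visits every run site below its starting point, and it stops at gate $l<N$ with probability $g_l$. The absorbing state can be entered only from the bottom site of run $1$. So a coupling succeeds only if the walkers meet at a gate or in a run.

*Step 2. We bound the probability of a first meeting at a gate.* If the first meeting is at gate $l$, then $l<N$. The walkers enter this gate at different times, since otherwise they would have met at the preceding site. By the strong Markov property at the first entrance, the later walker still stops there with probability $g_l$. The total probability of these events is therefore at most $2\sum g_l^2\le1/10$.

*Step 3. We show that motion in the runs is almost deterministic.* Define the *position* of a run site as the sum of the step sizes of all run sites at or below it. The top site of run $l$ has position $l$. Let $a_X(t)$ be the time that $X$ has spent in runs up to time $t$.

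Let $\mathcal E$ be the event that, for every $k\le N$,
$$|\operatorname{pos}(X_t)+a_X(t)-N|\le\varepsilon_k\quad\text{whenever }X_t\text{ is in a run of index }\ge k,\tag{3.16}$$
and that the same holds for $Y$. The left side of (3.16) is at most one step size plus the largest absolute partial sum of the centered holding times in these runs. By (3.15), the step size is at most $\varepsilon_k/2$. The holding times of one walker are independent, with total variance at most $\sum_{l\ge k}1/M_l$. Kolmogorov's maximal inequality gives
$$\mathbb P(\mathcal E^c)\le\sum_k\frac8{\varepsilon_k^2}\sum_{l\ge k}\frac1{M_l}\le\frac1{10}.$$

*Step 4. We bound the probability of a first meeting in a run.* Suppose that $\mathcal E$ holds and that the first meeting occurs at time $T$ in run $k$. Let $s\le T$ be the last time at which a walker left a gate, and let $l\ge k$ be that gate. Both walkers are in runs throughout $[s,T]$, so $a_X-a_Y$ is constant on this interval. Applying (3.16) at times $T$ and $s$ gives
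$$|\operatorname{pos}(X_s)-\operatorname{pos}(Y_s)|\le4\varepsilon_k.$$

Just before $s$, the other walker was not at a gate. Indeed, that gate would have to be gate $l$, and the walkers would have met earlier. Allowing for a simultaneous jump, the other walker was therefore in the set $Z_{k,l}$ of sites in runs of index $\ge k$ whose positions are within $5\varepsilon_k$ of $l$.

The expected time that a walker spends in $Z_{k,l}$ is at most the sum of the step sizes in this set, hence at most $11\varepsilon_k$. Under any Markovian coupling, a walker leaves a gate at rate $1$. Thus the probability that either walker leaves gate $l$ while the other is in $Z_{k,l}$ is at most $22\varepsilon_k$. The cases $l\le l_k$ therefore have total probability at most $22l_k\varepsilon_k=2^{-k}/10$.

If $l>l_k$, then $X$ skips all the gates $k,\dots,l_k$. This also has probability at most $2^{-k}/10$.

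Summing over $k$ and adding the bounds of Steps 2 and 3, we find that every Markovian coupling succeeds with probability at most $4/10$. This proves the theorem. □
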